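# Talk Less and Work Less: Amortized Local Solving for Energy Efficient Convex Federated Learning over Heterogeneous Edge Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device in federated learning (FL) spends energy on uploads ("talking") and on gradient evaluations ("working"), and the two costs are usually balanced against each other. We show that for convex losses the fewest uploads can be reached with very little work. Our main theorem concerns any adaptively chosen sequence of convex local subproblems on one $d$-dimensional black-box loss. The whole sequence can be answered with $O(d\log(B/\xi))$ subgradient evaluations, where $B$ is the total size of the subproblems and $\xi$ is the error in their averaged optimality condition. A single subproblem already needs this order of work. As a consequence, $M$ devices reach relative accuracy $1/\kappa\le1/\sqrt M$ with $O(\min\{\sqrt M\kappa,(M+d)\log\kappa\})$ uploaded vectors and $O(d\log\kappa)$ evaluations per device. For $\sqrt d\ll\kappa\ll d$, earlier methods lose a polynomial factor in one of the two counts, even with two devices. For any fixed number of devices, we determine the minimum training energy among span protocols, up to a logarithm. It is the minimum cost of talking plus the minimum cost of working.

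## I. Introduction

FL lets battery-powered devices train a common model without pooling their data. Each device computes on its own loss and occasionally reports to a server, and both activities drain its battery. Li et al. [1] observed that on modern hardware the two costs are comparable, and they asked how a device should divide its energy between them. They tuned the sparsity levels and the local step count of one algorithm. Their objective is the number of rounds multiplied by the energy per round, so heavier compression adds rounds and therefore adds work.

Behind this lies a question that does not depend on any one algorithm. *Must a protocol that talks as little as possible work more than is otherwise necessary?*

To our knowledge, this was unresolved even for two devices with convex Lipschitz losses. Let $1/\kappa$ be the relative accuracy and $d$ the model dimension. Sliding methods use $O(\kappa)$ uploads and $O(\kappa^2)$ subgradients [5], [6]. Cutting-plane methods use $O(d\log\kappa)$ of each [9]. When $\sqrt d\ll\kappa\ll d$, the first family talks polynomially less and the second works polynomially less. For a million parameters, this is the range of accuracies between about $10^{-3}$ and $10^{-6}$.

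The difficulty is that a protocol with few rounds asks each device to solve a new local subproblem in every round. Solving each one by cutting planes multiplies the two complexities. Moreover, a region discarded for one subproblem may contain the solution of the next. We show that the cost can nevertheless be paid only once. Our contributions are as follows.

- We give an amortized local solver that answers a whole sequence of subproblems with the order of queries needed for one (Theorem 1).
- We build an FL algorithm on it in which every device chooses its own compression level. Compression and the number of rounds affect the work only logarithmically (Theorem 2). The solver also extends gradient sliding to the cutting-plane regime (Corollary 1).
- We give closed-form compression levels for heterogeneous upload prices (Corollary 2), and a rule for very high accuracy (Theorem 3).
- We prove a matching lower bound on upload energy for span protocols with unlimited work (Theorem 4). For a fixed number of devices, it follows that talking and working need not be traded (Corollary 3).

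Unlike [1], we treat convex losses with exact subgradients. No work bound of order $d\log\kappa$ is possible for non-convex losses, where deterministic methods need a polynomial number of queries in the inverse accuracy even in the plane [26].

Section II discusses earlier work. Section III presents the algorithms and their guarantees. Section IV treats energy, Section V proves lower bounds and compares schemes, and Section VI concludes.

## II. Related Work

One line of research separates communication from computation by dimension-free methods. Lan in [4] introduced gradient sliding. Lan et al. in [5] and Scaman et al. in [6] obtained $O(\kappa)$ rounds with $O(\kappa^2)$ local subgradients. Recent papers make sliding parameter-free [7] and adapt complexity separation to data similarity [8]. Arjevani and Shamir in [2] and Woodworth and Srebro in [3] proved lower bounds that allow exact local solves. Our Theorem 4 is a price-weighted version of their constructions. The outer loop of our FL algorithm also uses known ideas: compressed differences [18], randomized primal-dual updates [19], [21], and optimistic gradient steps [20].

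A second line obtains logarithmic dependence on accuracy through cutting planes, beginning with Tsitsiklis and Luo in [9]; see also [10]. The closest work is that of Dong et al. in [11] and Ghadiri et al. in [12]. They keep an outer approximation of each term along an interior-point path and charge cuts to a barrier potential. We borrow this idea of keeping cuts across subproblems. Their subproblems come from their own central path, and their bounds charge communication for each cut. Our subproblems are arbitrary, and the cuts stay on the device.

Our solver also draws on accuracy certificates [13], homogeneous cutting planes [14], the characteristic function of a cone [15], Fitzpatrick's linearization of monotonicity [16], and cuts near a centroid [17]. The high-accuracy rule uses the multicut model of [22]. The new ingredient is a potential that decreases both when the device makes a query and when it commits to an answer without one.

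## III. Federated Learning with Amortized Local Solving

### A. Federated Learning Algorithm Design

Let $X\subset\mathbb R^d$ be the Euclidean ball of radius $R$ about the origin. A server and $M$ devices minimize
$$F(w)=\frac1M\sum_{m=1}^M f_m(w),\qquad w\in X.$$
We write $F^*$ for the minimum, $\varepsilon\le GR$ for the target error, and $\kappa=GR/\varepsilon$. A *query* by device $m$ at $x\in X$ returns $f_m(x)$ and a subgradient $g_m(x)$ of norm at most $G$.

Consider one device, and drop the index $m$. A *request* is a pair $(\alpha,\psi)$. Here $\alpha>0$ is a weight, and $\psi:X\times X\to\mathbb R$ is continuous, convex in its first argument, concave in its second, and zero on the diagonal. An exact answer is a point $x\in X$ with
$$f(x)-f(u)+\psi(x,u)\le0\qquad\text{for all }u\in X.\tag{1}$$
Taking $\psi(x,u)=\phi(x)-\phi(u)$ asks for a minimizer of $f+\phi$, for any continuous convex $\phi$. If $\phi$ is a convex quadratic, we may also take $\psi(x,u)=\langle\nabla\phi(x),x-u\rangle$. Then (1) is the three-point inequality of a proximal step.

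Let $A_K=\sum_{t\le K}\alpha_t$ and $\bar x_K=A_K^{-1}\sum_{t\le K}\alpha_tx_t$. Many convergence proofs use (1) only by summing it over the requests and applying Jensen's inequality. They therefore need only
$$A_K\big(f(\bar x_K)-f(u)\big)+\sum_{t=1}^K\alpha_t\psi_t(x_t,u)\le\xi\qquad\text{for all }u\in X,\tag{2}$$
with a small tolerance $\xi>0$. Our solver enforces (2) directly and never certifies an individual answer.

The solver works with points $z=(u,a,q)\in\mathbb R^n$, where $n=2d+1$. One may think of $u$ as a comparator, $a$ as a subgradient at the final average, and $q$ as a scalar holding the unknown function values. The state consists of a convex body $P\subset\mathbb R^n$ and an affine function $\sigma$, called the *credit*.

For an affine function $\ell$ on $\mathbb R^n$, let $\tilde\ell$ be the linear function on $\mathbb R^{n+1}$ with $\tilde\ell(\lambda z,\lambda)=\lambda\ell(z)$. Define
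$$C(P)=\{(\lambda z,\lambda):z\in P,\ \lambda\ge0\},\qquad V=\int_{C(P)}e^{-\tilde\sigma}.\tag{3}$$
Let $\mu$ be the probability measure with density $e^{-\tilde\sigma}/V$ on $C(P)$. If $\mu$ has mean $b$ and covariance $\Sigma$, put $E_r=\{b+\Sigma^{1/2}y:\|y\|\le r\}$.

---

**Algorithm 1: Amortized Local Solver**

**Initialization (once):** $P=P_0:=X\times\{\|a\|\le G\}\times[-GR,4GR]$ and $\sigma\equiv\xi$.

**On request $(\alpha,\psi)$:** Set $\Lambda(x,z)=q-\langle a,x\rangle-\psi(x,u)$ and $\alpha'=\alpha$. While $\alpha'>0$:

1. Choose an ellipsoid $E$ with $E_{1/20}\subseteq E\subseteq E_{1/10}$. Let $\mathcal E=\{z:(\lambda z,\lambda)\in E\text{ for some }\lambda>0\}$.
2. Find a saddle point $(x,z_0)$ of $\max_{x\in X}\min_{z\in\mathcal E}\Lambda(x,z)$. Write $z_0=(u_0,a_0,q_0)$.
3. *Cut.* If $\Lambda(x,z_0)\le0$, query $g(u_0)$ and intersect $P$ with the halfspace
$$q\ge\langle g(u_0),u-u_0\rangle+\langle a,u_0\rangle.\tag{4}$$
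4. *Commit.* Otherwise, choose an affine $\ell$ with $\ell\le\Lambda(x,\cdot)$ on $P_0$ and $\ell>0$ on $\mathcal E$. Let $\eta=\min\{\alpha',\,1/(4800\max_E\tilde\ell)\}$. Set $\sigma\leftarrow\sigma+\eta\ell$ and $\alpha'\leftarrow\alpha'-\eta$, and record $(\eta,x)$.

**Return** $\alpha^{-1}\sum\eta x$, summed over the pairs recorded during this request.

---

The FL algorithm sends one proximal request to each device per round. Device $m$ uses a compressor $\mathcal C_m$ of level $\delta_m\ge1$. Set
$$D^2=\frac1M\sum_{m=1}^M\delta_m\Big(1+\frac{\delta_m}M\Big),\qquad\tau=\frac R{\sqrt6\,GD},\qquad\frac1{\rho_m}=2\tau\Big(1+\frac{\delta_m}M\Big).\tag{5}$$
Below, $\Pi$ denotes Euclidean projection, and $h_t$ and $\hat v_t$ denote the averages of $h_{m,t}$ and $\hat v_{m,t}$ over the devices.

---

**Algorithm 2: Compressed FL with Amortized Solvers**

**Initialization:** $y_1=0$ and $h_{m,1}=0$. Each device starts Algorithm 1 with $\xi=GR/2$.

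For $t=1,\dots,K$:

1. **At the server:** Broadcast $w_t=\Pi_X(y_t-\tau h_t)$.
2. **On device $m$:** Let $x_{m,t}$ be the answer to the request with weight 1 and
$$\psi(x,u)=\langle\rho_m(x-w_t)-h_{m,t},\,x-u\rangle.$$
Put $v_{m,t}=\rho_m(w_t-x_{m,t})$ and upload $\hat v_{m,t}=\mathcal C_m(v_{m,t})$.
3. **On both sides:** Set $h_{m,t+1}=\Pi_{\{\|a\|\le G\}}(h_{m,t}+\hat v_{m,t}/\delta_m)$.
4. **At the server:** Set $y_{t+1}=\Pi_X(y_t-\tau(h_t+\hat v_t))$.

**Return** $\bar w=K^{-1}\sum_tw_t$.

---

### B. Convergence Analysis and Discussion

**Assumption 1 (Convexity and bounded subgradients).** Each $f_m$ is convex on $X$, and $\|g_m(x)\|\le G$ for all $x\in X$.

**Assumption 2 (Unbiased compression).** The compressors use fresh, independent randomness, with $\mathbb E\,\mathcal C_m(v)=v$ and $\mathbb E\|\mathcal C_m(v)\|^2\le\delta_m\|v\|^2$.

No similarity between the losses is assumed. Keeping $k_m$ random coordinates and rescaling satisfies Assumption 2 with $\delta_m=d/k_m$. So does *random participation*, which sends $\delta_mv$ with probability $1/\delta_m$ and nothing otherwise.

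**Theorem 1.** *Let $f$ satisfy Assumption 1. For every sequence of requests, even one chosen in response to earlier answers, Algorithm 1 returns points of $X$ that satisfy (2) for every $K$. The number of queries made during the first $K$ requests is at most*
$$7(d+1)\ln\Big(1+\frac{B_K}\xi\Big)+6,\qquad\text{where }B_K=\sum_{t=1}^K\alpha_t\big(5GR+\max|\psi_t|\big).\tag{6}$$
*The number of loop iterations is at most $K$ plus an absolute constant times this bound.*

*Proof:* See Appendix A.

The bound has no term linear in $K$, so almost all requests in a long run are answered without a query. It is optimal up to a constant factor. A single request $(1,0)$ asks for a $\xi$-minimizer of $f$, which needs $\Omega(d\log(GR/\xi))$ queries when $\xi\le GR/d$ [23], [24].

Apart from its query, an iteration needs a rough mean and covariance of an explicit log-concave density, which sampling provides [25]. It also solves convex problems that do not involve $f$. We do not optimize this arithmetic.

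**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 satisfies*
$$\mathbb EF(\bar w)-F^*\le\frac{3GRD}K.$$
*In every execution, each device makes at most $7(d+1)\ln(25KD)+6$ queries.*

*Proof:* See Appendix B.

Here $D^2$ is the mean of the $\delta_m$ plus $1/M$ times their mean square. The root mean square of the compression levels thus affects the number of rounds, as it does in [1]. However, the work is no longer proportional to that number.

If $f_m$ depends on only $d_m$ known coordinates, the device can run its solver and compressor in those coordinates. The proof is unchanged, and $d_m$ replaces $d$. This bounds the queries to every term separately, whereas [11] and [12] bound a sum or a weighted sum over the terms.

Theorem 1 also applies to accelerated methods.

**Corollary 1.** *Let $f_0$ and $f$ satisfy Assumption 1, let $f_0$ be $L$-smooth, and let $\varepsilon\le LR^2$. An $\varepsilon$-minimizer of $f_0+f$ on $X$ can be found with $K=\lceil2\sqrt{LR^2/\varepsilon}\rceil$ gradients of $f_0$ and $O(d\log(\kappa+K))$ subgradients of $f$.*

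*Proof:* Take $x_0=\bar x_0=0$, $\xi=LR^2$, $\alpha_t=t$, and
$$y_t=\frac{A_{t-1}\bar x_{t-1}+tx_{t-1}}{A_t},\qquad\psi_t(x,u)=\Big\langle\nabla f_0(y_t)+\frac{2L}t(x-x_{t-1}),\,x-u\Big\rangle.$$
We have $\bar x_t-y_t=t(x_t-x_{t-1})/A_t$ and $t^2\le2A_t$. Smoothness and convexity give
$$A_tf_0(\bar x_t)\le A_{t-1}f_0(\bar x_{t-1})+tf_0(u)+t\langle\nabla f_0(y_t),x_t-u\rangle+L\|x_t-x_{t-1}\|^2.$$
The last two terms equal $t\psi_t(x_t,u)+L\|x_{t-1}-u\|^2-L\|x_t-u\|^2$. Summing over $t$ and adding (2) bounds the error by $2LR^2/A_K\le\varepsilon$. Finally, $B_K\le7GRA_K+8LR^2K$, so $B_K/\xi=O(\kappa+K)$. ∎

Gradient sliding [4] uses the same order of gradients of $f_0$ and $O(K+\kappa^2)$ subgradients of $f$. Corollary 1 reduces the second count to the cutting-plane rate.

## IV. Energy Efficient Federated Learning: Problem Formulation and Control Algorithm

### A. System Model and Problem Formulation

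*1) Communication model:* An *upload* consists of $d$ real numbers and costs device $m$ energy $p_m>0$. Shorter messages are charged proportionally. As in [1], the server's broadcasts are free.

*2) Computational model:* A query costs device $m$ energy $c_m$. As in [1], only evaluations on the local data are charged. This is appropriate when a pass over the data costs more than the solver's bookkeeping.

*3) Problem formulation:* We minimize the worst-case expectation of
$$\Gamma=\sum_{m=1}^M\big(p_m\cdot\text{uploads of device }m+c_m\cdot\text{queries of device }m\big),$$
subject to an expected error of at most $\varepsilon$ on every instance satisfying Assumption 1.

### B. Compression Control Algorithm

Because work hardly depends on compression, the levels can be chosen from the upload prices alone. Define
$$Z=\sum_{m=1}^Mp_m^{2/3},\qquad n_m=\frac{\kappa\sqrt Z}{M\,p_m^{1/3}}.\tag{7}$$

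**Corollary 2 (Closed-form control).** *Run Algorithm 2 with random participation, $K=\lceil5M\max_mn_m\rceil$ and $\delta_m=K/(5n_m)$. The expected error is at most $\varepsilon$, and*
$$\mathbb E\Gamma\le\frac{5\kappa Z^{3/2}}M+\big(14(d+1)\ln(5K)+6\big)\sum_{m=1}^Mc_m.\tag{8}$$
*With equal upload prices, the expected total number of uploads is $5\sqrt M\kappa$.*

*Proof:* We have $\delta_m\ge M$ and $\sum_mn_m^{-2}=M^2/\kappa^2$. Hence
$$D^2\le\frac2{M^2}\sum_m\delta_m^2=\frac{2K^2}{25\kappa^2}.$$
Theorem 2 bounds the error by $3\sqrt2\,\varepsilon/5<\varepsilon$. Device $m$ makes $5n_m$ uploads in expectation, and $D\le K$ gives the query bound. ∎

At very high accuracy, it is cheaper to upload selected subgradients. The following rule applies Top-$k$ selection to devices rather than to coordinates.

---

**Algorithm 3: Top-$k$ Devices, with $k=\lceil M/d\rceil$**

**Initialization:** Each device uploads its tangent at the origin, which becomes its model $\hat f_m$. Set $U=F(0)$.

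Repeat $T=\lceil66d\ln(3\kappa)\rceil$ times:

1. Let $Y=U-\frac1M\sum_m\hat f_m$ and $W=\int_X\max(Y,0)^d$. Stop if $W=0$. Otherwise, let $\nu$ have density $\max(Y,0)^d/W$ on $X$, and broadcast its mean $b$.
2. Each device queries at $b$ and reports the number $f_m(b)$. The server computes $\gamma_m=f_m(b)-\mathbb E_\nu\hat f_m$.
3. The devices with the $k$ largest positive $\gamma_m$ upload $g_m(b)$. If fewer than $k$ values are positive, all those devices upload. Each selected model is replaced by its maximum with the new tangent.
4. Set $U\leftarrow\min\{U,F(b)\}$.

**Return** the queried point with value $U$.

---

**Theorem 3.** *Under Assumption 1, Algorithm 3 returns an $\varepsilon$-minimizer. It uses $O((M+d)\log(3\kappa))$ uploads in total and $O(d\log(3\kappa))$ queries per device.*

*Proof:* See Appendix C.

An ordinary cutting-plane method on the $(M+d)$-dimensional epigraph uploads a comparable number of subgradients. It needs order $M+d$ rounds of queries, however, where Algorithm 3 needs order $d$.

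## V. Performance Evaluation

We evaluate the algorithms analytically, against lower bounds and earlier schemes.

For uploads we use the customary span model, in the manner of [2] and [6]. The server holds a subspace $\mathcal L_0$, and device $m$ holds a subspace $\mathcal L_m\supseteq\mathcal L_0$. All are initially zero. A *span protocol* obeys the following rules.

- Device $m$ may add to $\mathcal L_m$ the oracle's subgradient at a point of $\mathcal L_m\cap X$, or an exact Euclidean proximal point of $f_m$ on $X$ with center in $\mathcal L_m$.
- An upload adds one vector of $\mathcal L_m$ to $\mathcal L_0$, and hence to every device's subspace.
- The output lies in $\mathcal L_0$.

Randomization is allowed. For the lower bound, local work and scalar messages are free and unlimited.

Our algorithms belong to this class. In Algorithm 3, $\nu$ is invariant under reflection in $\mathcal L_0$, so its mean lies in $\mathcal L_0$. In Algorithm 2, use random participation, take $E=E_{1/10}$ and $\ell=\Lambda(x,\cdot)$, and choose the saddle point of least norm. By induction, reflecting $u$, $a$ and $x$ in $\mathcal L_m$ preserves $P$, $\sigma$, $\mathcal E$ and $\Lambda$. The chosen saddle point is unique and therefore fixed by the reflection. Thus $u_0$ and $x$ lie in $\mathcal L_m$.

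**Theorem 4.** *Let $M\ge2$, and suppose that the numbers in (7) satisfy $\min_mn_m\ge15$ and $\sum_mn_m\le4d$. There is an instance on which every span protocol with expected error at most $\varepsilon$ has expected upload energy at least $\kappa Z^{3/2}/(46M)$.*

*Proof:* See Appendix D.

This matches the first term of (8) up to an absolute constant, for any number of devices and any prices meeting the hypotheses. Now take equal prices, $d\ge4M$ and $\kappa\ge15\sqrt M$. Increasing $\varepsilon$ if necessary, Theorem 4 shows that
$$\Omega\big(\min\{\sqrt M\kappa,\ d\}\big)\tag{9}$$
uploads are required. By Corollary 2 and Theorem 3, work beyond $O(d\log\kappa)$ queries per device can therefore save at most a logarithmic factor in uploads.

For queries we use the following known bound [23], [24]. Suppose a randomized algorithm finds an $\varepsilon$-minimizer of every convex $G$-Lipschitz function on $X$ with probability at least $1/2$. For large $\kappa$ and $d$, its worst-case expected number of queries is $\Omega(\min\{\kappa^2,d\})$. It is $\Omega(d\log\kappa)$ if $\kappa\ge d^{1/2+\beta}$ for a fixed $\beta>0$.

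**Corollary 3 (No trade-off).** *Fix $M\ge2$ and $\beta>0$. Let $p_m=p$ and $c_m=c$, and let $\kappa$ and $d$ be sufficiently large. Up to a factor $O(\log\kappa)$, the minimum energy among span protocols is*
$$p\min\{\kappa,d\}+c\min\{\kappa^2,d\}.$$
*If $d^{1/2+\beta}\le\kappa\le d$, it is $\Theta(p\kappa+cd\log\kappa)$. The constants depend only on $M$ and $\beta$, and the protocols attaining these bounds do not depend on $p$ or $c$.*

*Proof:* The upload lower bound is (9). For queries, give one device a hard loss and give the others zero. By Markov's inequality, the output minimizes that loss to accuracy $2M\varepsilon$ with probability at least $1/2$, so the cited bound applies. The worst-case energy is at least the larger of the two lower bounds, and hence at least half their sum. For the upper bound, use communication sliding [5] if $\kappa\le\sqrt d$, Corollary 2 if $\sqrt d<\kappa\le d$, and Theorem 3 if $\kappa>d$. ∎

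The table compares orders of magnitude for fixed $M$ and $d^{1/2+\beta}\le\kappa\le d$.

| Scheme | Uploads | Queries per device |
|---|---|---|
| Subgradient method | $\kappa^2$ | $\kappa^2$ |
| Splitting, with a fresh cutting-plane solve each round | $\kappa$ | $\kappa d\log\kappa$ |
| Sliding [5], [6] | $\kappa$ | $\kappa^2$ |
| Cutting planes at the server [9] | $d\log\kappa$ | $d\log\kappa$ |
| **Algorithm 2** | $\kappa$ | $d\log\kappa$ |
| Lower bounds | $\kappa$ (span protocols) | $d\log\kappa$ (all protocols) |

For example, take $\kappa=d^{2/3}$ and $p=cd^{1/3}$. The bound for each earlier scheme is at least of order $cd^{4/3}$, while Algorithm 2 spends $O(cd\log d)$.

## VI. Conclusion

We have shown that a sequence of convex local subproblems can be answered, in the averaged sense used by splitting methods, for the query cost of one. This gives FL protocols that combine the upload count of exact local solvers with the query count of cutting planes, and it makes compression control explicit for heterogeneous devices. Three limits remain. The upload lower bound is proved only for span protocols. The total work is shown to be optimal only for a fixed number of devices. The solver's internal arithmetic is not charged, and reducing it would be necessary for use on large models.

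## Appendix

### A. Proof of Theorem 1

We first collect standard facts about log-concave measures.

**Lemma 1.** *Let $\nu$ be a probability measure with a log-concave density.*

*(a) If $\zeta$ is concave and integrable, then $\nu(\zeta\ge\mathbb E\zeta)\ge1/e$.*

*(b) If $H$ is affine with mean 0 and variance 1, then $\nu(H\ge-1/10)<3/4$, and $\mathbb Ee^{\theta H}\le e^{6\theta^2}$ for $|\theta|\le1/2$.*

*Proof:* (a) The function $S(t)=\nu(\zeta\ge t)$ is log-concave by Prékopa's theorem. Also $\nu(S(\zeta)\le y)\le y$ for $y\in[0,1]$. Jensen's inequality gives $\ln S(\mathbb E\zeta)\ge\mathbb E\ln S(\zeta)\ge-1$.

(b) The variable $H$ is log-concave. Its density is at most 1, and $\nu(|H|>t)\le e^{1-t}$ [25, Lemmas 5.5 and 5.7]. Applying (a) to $-H$ gives $\nu(H\ge-1/10)\le1-1/e+1/10<3/4$. The tail bound gives $\mathbb E|H|^j\le e\,j!$. Hence
$$\mathbb Ee^{\theta H}\le1+e\sum_{j\ge2}|\theta|^j\le1+2e\theta^2\le e^{6\theta^2}.\qquad∎$$

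**Lemma 2 (Points that are never cut).** *At all times, $\operatorname{vol}P\ge\operatorname{vol}(P_0)/5$. Moreover, for all $u,v\in X$, the body $P$ contains*
$$z(u,v)=\big(u,\ g(v),\ f(u)-f(v)+\langle g(v),v\rangle\big).$$

*Proof:* On $P_0$, the right side of (4) is at most $3GR$. The part of $P_0$ with $q\ge3GR$ therefore survives every cut, and it has one fifth of the volume.

The last coordinate $q$ of $z(u,v)$ satisfies $-GR\le\langle g(v),u\rangle\le q\le3GR$, so $z(u,v)\in P_0$. Two subgradient inequalities give
$$q-\langle g(v),u_0\rangle\ge f(u)-f(u_0)\ge\langle g(u_0),u-u_0\rangle,$$
which is (4). ∎

**Lemma 3 (Every iteration lowers the potential).** *Suppose $V<\infty$ before an iteration. Then the iteration is well defined, and the new value $V'$ satisfies the following.*

- *After a cut, $V'\le\frac34V$.*
- *After a commit, $V'\le V$. If the commit does not finish the request, then $V'\le e^{-1/28800}V$.*

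*Proof:* By Lemma 2, $\mu$ is a full-dimensional log-concave probability measure. Consider a nonzero linear function with mean $\bar\ell$ and standard deviation $s$ under $\mu$. Its range on $E_r$ is $[\bar\ell-rs,\bar\ell+rs]$. If it is nonpositive somewhere on $E$, then $\bar\ell\le s/10$. Lemma 1(b) therefore gives the following fact.

$(*)$ *A nonzero linear function that is nonpositive somewhere on $E$ is nonnegative with probability less than $3/4$.*

If a point of $E$ were outside the interior of $C(P)$, a linear function separating it from the cone would contradict $(*)$. Hence $E\subset\operatorname{int}C(P)$. Its perspective image $\mathcal E$ is then a compact convex subset of $\operatorname{int}P$. The function $\Lambda$ is continuous, concave in $x$ and convex in $z$, so a saddle point exists.

*Cut.* Since $x$ maximizes $\Lambda(\cdot,z_0)$ and $\psi(u_0,u_0)=0$,
$$q_0-\langle a_0,u_0\rangle=\Lambda(u_0,z_0)\le\Lambda(x,z_0)\le0.$$
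The nonzero affine function $q-\langle g(u_0),u-u_0\rangle-\langle a,u_0\rangle$ is thus nonpositive at $z_0$, whichever subgradient is returned. Applying $(*)$ to its linear extension gives $V'\le\frac34V$.

*Commit.* The point $z_0\in\operatorname{int}P_0$ minimizes the convex function $\Lambda(x,\cdot)$ over $\mathcal E$. This function therefore has a subgradient $\gamma$ at $z_0$ with $\langle\gamma,z-z_0\rangle\ge0$ on $\mathcal E$. The choice $\ell(z)=\Lambda(x,z_0)+\langle\gamma,z-z_0\rangle$ meets the requirements of Step 4.

For any admissible $\ell$, let $\bar\ell$ and $s$ be the mean and standard deviation of $\tilde\ell$. Positivity on $E_{1/20}$ gives $s\le20\bar\ell$, and consequently $\bar\ell\le\max_E\tilde\ell\le3\bar\ell$. Thus $\eta\bar\ell\le1/4800$ and $\eta s\le1/2$. By Lemma 1(b),
$$\frac{V'}V=\mathbb E_\mu e^{-\eta\tilde\ell}\le\exp\big(-\eta\bar\ell+2400\,\eta^2\bar\ell^{\,2}\big)\le e^{-\eta\bar\ell/2}.$$
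If the request is not finished, then $\eta\max_E\tilde\ell=1/4800$, so $\eta\bar\ell\ge1/14400$. ∎

We now count the iterations. In the coordinates $(z,\lambda)$,
$$V=\int_P\int_0^\infty\lambda^ne^{-\lambda\sigma(z)}\,d\lambda\,dz.\tag{10}$$
Initially $V=V_0=n!\,\xi^{-(n+1)}\operatorname{vol}P_0$. By Lemma 3, $V$ remains finite.

Every function $\ell$ used in request $t$ is at most $5GR+\max|\psi_t|$ on $P_0$, and the weights $\eta$ of that request sum to at most $\alpha_t$. Hence $\sigma\le\xi+B_K$ on $P_0$ throughout the first $K$ requests. Lemma 2 and (10) give
$$\ln\frac{V_0}V\le(2d+2)\ln\Big(1+\frac{B_K}\xi\Big)+\ln5.$$
Together with Lemma 3, this shows that every request terminates and bounds the number of iterations. Dividing by $\ln(4/3)$ bounds the number of cuts, which gives (6).

It remains to prove (2). We have $\sigma\ge0$ on $P$. Otherwise $\sigma$ would be negative on a subset of the convex body $P$ with positive volume, and (10) would diverge. Since each $\Lambda_t$ is concave in $x$, at the end of request $K$ we have
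$$0\le\sigma(z)\le\xi+\sum_{t=1}^K\alpha_t\Lambda_t(x_t,z)\qquad\text{for all }z\in P.$$
By Lemma 2, we may take $z=z(u,\bar x_K)$. The terms containing $g(\bar x_K)$ cancel, leaving
$$0\le\xi+A_K\big(f(u)-f(\bar x_K)\big)-\sum_{t=1}^K\alpha_t\psi_t(x_t,u).$$
This is (2). ∎

### B. Proof of Theorem 2

Let $u$ minimize $F$. Fix a device, let $\bar x_m$ be the average of its answers, and put $a=g_m(\bar w)$. Theorem 1 holds in every execution and gives
$$K\big(f_m(\bar x_m)-f_m(u)\big)\le\xi+\sum_t\langle h_{m,t}+v_{m,t},\,x_{m,t}-u\rangle.$$
We also have $f_m(\bar w)\le f_m(\bar x_m)+\langle a,\bar w-\bar x_m\rangle$ and $w_t-x_{m,t}=v_{m,t}/\rho_m$. Therefore
$$
\begin{aligned}
K\big(f_m(\bar w)-f_m(u)\big)\le{}&\xi+\sum_t\langle h_{m,t}+v_{m,t},\,w_t-u\rangle\\
&+\frac1{\rho_m}\sum_t\big(\langle a-h_{m,t},v_{m,t}\rangle-\|v_{m,t}\|^2\big).
\end{aligned}\tag{11}
$$

*The device term.* Put $\Phi_m=\mathbb E\sum_t\|v_{m,t}\|^2$. Since $\|a\|\le G$, expanding $\|a-h_{m,t+1}\|^2$ and telescoping gives
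$$\sum_t\langle a-h_{m,t},\hat v_{m,t}\rangle\le\frac{\delta_mG^2}2+\frac1{2\delta_m}\sum_t\|\hat v_{m,t}\|^2.$$
The right side has expectation at most $(\delta_mG^2+\Phi_m)/2$.

The vectors $v_{m,t}-\hat v_{m,t}$ are martingale differences, so their inner products with $h_{m,t}$ have mean zero. Although $a$ depends on the whole execution,
$$\mathbb E\Big\langle a,\sum_t(v_{m,t}-\hat v_{m,t})\Big\rangle\le G\sqrt{\delta_m\Phi_m}\le\delta_mG^2+\frac{\Phi_m}4.$$
Hence the second line of (11) has expectation at most
$$\frac1{\rho_m}\Big(\frac32\delta_mG^2-\frac{\Phi_m}4\Big).\tag{12}$$

*The server term.* The optimality conditions of the two projections onto $X$ give
$$2\tau\langle h_t,w_t-y_{t+1}\rangle\le\|y_t-y_{t+1}\|^2-\|w_t-y_{t+1}\|^2,$$
$$2\tau\langle h_t+\hat v_t,y_{t+1}-u\rangle\le\|y_t-u\|^2-\|y_{t+1}-u\|^2-\|y_t-y_{t+1}\|^2.$$
Add the inequality $2\tau\langle\hat v_t,w_t-y_{t+1}\rangle\le\tau^2\|\hat v_t\|^2+\|w_t-y_{t+1}\|^2$ and sum over $t$. This yields
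$$\sum_t\langle h_t+\hat v_t,w_t-u\rangle\le\frac{R^2}{2\tau}+\frac\tau2\sum_t\|\hat v_t\|^2.$$
By unbiasedness, the left side has the same expectation as the average over $m$ of the first sum in (11). Independence and Jensen's inequality give
$$\mathbb E\sum_t\|\hat v_t\|^2\le\frac1M\sum_m\Big(1+\frac{\delta_m}M\Big)\Phi_m.$$

Now average (11) over $m$ and use (12). By the choice of $\rho_m$ in (5), all terms containing $\Phi_m$ cancel. Since $D\ge1$,
$$K\big(\mathbb EF(\bar w)-F^*\big)\le\xi+\frac{R^2}{2\tau}+3\tau G^2D^2=\frac{GR}2+\sqrt6\,GRD\le3GRD.$$

Finally, $\rho_m\le1/(2\tau)$ implies $|\psi|\le2R(G+2\rho_mR)\le7GRD$. Thus $B_K/\xi\le24KD$, and (6) gives the query bound. ∎

### C. Proof of Theorem 3

Each $\hat f_m$ is a convex minorant of $f_m$. Hence $Y$ is concave and $\nu$ is log-concave. Consider one round, and mark updated quantities with primes. Let $\mathcal S$ be the selected set and $l_m$ the new tangent of $f_m$. The function
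$$\zeta=U-U'+\frac1M\sum_{m\in\mathcal S}(l_m-\hat f_m)$$
is concave, and $Y'\le\min\{Y,Y-\zeta\}$.

Since $b$ is the mean of $\nu$, we have $\mathbb E_\nu(l_m-\hat f_m)=\gamma_m$. The selection rule gives $\sum_{\mathcal S}\gamma_m\ge(k/M)\sum_m\gamma_m$. Therefore
$$\mathbb E_\nu\zeta\ge\frac kM\Big(U-U'+\frac1M\sum_m\gamma_m\Big)=\frac kM\big(F(b)-U'+\mathbb E_\nu Y\big)\ge\frac{\mathbb E_\nu Y}d.$$

By Lemma 1(a) and Markov's inequality, the events $\zeta\ge\mathbb E_\nu\zeta$ and $Y\le6\mathbb E_\nu Y$ hold together with probability at least $1/e-1/6>1/5$. On their intersection, $Y'\le(1-\frac1{6d})Y$. Consequently,
$$\frac{W'}W\le1-\frac{1-e^{-1/6}}5<e^{-1/33}.$$

Initially $Y\le GR$, so $W\le(GR)^d\operatorname{vol}X$. Suppose that $U>F^*+\varepsilon$, and let $u$ minimize $F$. Then $Y\ge\varepsilon/2$ on the set $u+(X-u)/(4\kappa)$, so
$$W\ge\frac{(GR)^d\operatorname{vol}X}{(8\kappa^2)^d}.$$
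This is impossible if $W=0$. It is also impossible after $T$ rounds, because $T>33d\ln(8\kappa^2)$.

Each device makes at most $T+1$ queries. Together the devices send at most $M+kT$ vectors and $M(T+1)$ scalars, which amounts to $O((M+d)\log(3\kappa))$ uploads. ∎

### D. Proof of Theorem 4

Group the devices in pairs. If $M$ is odd, give the cheapest device the zero loss and leave it unpaired. Let $\pi_j$ be the sum of the two prices in pair $j$, and put $Q=\sum_j\pi_j^{2/3}$. Subadditivity and concavity give
$$Z\ge Q\ge2^{-1/3}\cdot\tfrac23Z\ge Z/2.$$
Set
$$\theta=\frac{\kappa\sqrt Q}{8M},\qquad N_j=\big\lceil\theta\pi_j^{-1/3}\big\rceil,\qquad r_j=\frac{R\pi_j^{1/3}}{\sqrt Q}.$$
If $m$ is the more expensive member of pair $j$, then $n_m/15\le\theta\pi_j^{-1/3}\le n_m/8$. The hypotheses therefore imply $N_j\le2\theta\pi_j^{-1/3}$ and $\sum_j2N_j\le\frac14\sum_mn_m\le d$.

Give pair $j$ its own block of coordinates $x_1,\dots,x_{2N_j}$, and define the constant $x_0=r_j/\sqrt{2N_j}$. The two losses of the pair are
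$$\frac G{\sqrt2}\Big(\sum_{i=1}^{N_j}(x_{2i-1}-x_{2i-2})^2\Big)^{1/2}\qquad\text{and}\qquad\frac G{\sqrt2}\Big(\sum_{i=1}^{N_j}(x_{2i}-x_{2i-1})^2\Big)^{1/2}.$$
Both are convex and $G$-Lipschitz. The oracle returns the subgradient of least norm. Setting every coordinate equal to the constant $x_0$ of its block gives a point of norm $R$, so $F^*=0$.

Suppose that, within block $j$, the vectors of $\mathcal L_0$ are supported on the first $i<2N_j$ coordinates. The first loss of the pair is invariant under changing the signs of all block coordinates after any odd index. The second is invariant under doing so after any even index. The other losses do not depend on the block. Least-norm subgradients and proximal points are unique, so they inherit these symmetries.

By induction, the first device can reach only the smallest odd index that is at least $i$. The second can reach only the smallest even index that is at least $i$, and the other devices cannot pass $i$. The support of $\mathcal L_0$ in this block thus grows one coordinate at a time, through alternating uploads of the pair.

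Call block $j$ *complete* if its last coordinate is nonzero in the output. A complete block requires $N_j$ uploads from each member of its pair. These cost at least $N_j\pi_j\ge\theta\pi_j^{2/3}$.

In an incomplete block, the $2N_j$ differences sum to $-x_0$. By the Cauchy–Schwarz inequality, the two losses sum to at least $Gr_j/(2N_j)$. The block then contributes at least
$$\frac{Gr_j}{2MN_j}\ge\frac{2\varepsilon\,\pi_j^{2/3}}Q$$
to the error.

An expected error of at most $\varepsilon$ therefore forces $\mathbb E\sum_{j\text{ complete}}\pi_j^{2/3}\ge Q/2$. The expected upload energy is at least
$$\frac{\theta Q}2=\frac{\kappa Q^{3/2}}{16M}\ge\frac{\kappa Z^{3/2}}{46M}.\qquad∎$$
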